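\documentclass[10pt]{IEEEtran}

\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\CONE}{\mathcal{C}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bX}{\bm{X}}
\newcommand{\Err}{\bm{\Delta}}
\newcommand{\Cy}{\bm{C}_y}
\newcommand{\Cym}{\widehat{\bm{C}}_y^m}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\ybar}{\bar{\bm{y}}}
\newcommand{\vhat}{\widehat{\bm{v}}}
\newcommand{\lhat}{\widehat{\lambda}}

\title{Blind Selection of Eigenvector Centrality from Graph Signals:
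A Proof without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of
Roddenberry and Segarra on how many graph signals suffice to pick out
a hidden network's eigenvector centrality from the eigenvectors of a
sample covariance matrix.
The original argument needs a fine spectral-norm estimate of the
covariance error, which rests on the noncommutative Bernstein inequality.
We show that high accuracy is needed along one direction only.
Elsewhere the Frobenius norm is enough, because the factor of the
dimension that it loses is already present in the sampling requirement.
The theorem then follows from an eigenvector expansion and an elementary
bound on averages of random vectors.
The resulting constant is explicit, and a logarithm of the number of
nodes disappears.
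\end{abstract}

\section{Introduction}\label{sec:intro}

Centrality measures summarize a network by attaching an importance to
each node, and eigenvector centrality~\cite{bonacich} is among the most
widely used.
Its definition involves the edges, while the available data often live
on the nodes alone.

Think of a group of traders whose positions are recorded daily, but whose
contacts are private.
If the positions behave like white noise passed through a filter on the
contact graph, then the centrality vector is an eigenvector of their
covariance.
It need not be the leading one, but it can be recognized by the common
sign of its entries.
Roddenberry and Segarra~\cite[Theorem~1]{rs} proved that this test
succeeds with high probability once the number of signals is of order
$1/(\delta^2\mu^2)$, where $\delta$ is the relevant eigengap and $\mu$ is
the smallest centrality.
Their proof first recovers the whole covariance matrix, in spectral norm,
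to accuracy of order $\mu\delta$.
We are thus led to ask:
\emph{How much of the covariance matrix must be learned in order to
recognize a single positive eigenvector?}

Accuracy $\mu\delta$ turns out to be needed only along the centrality
vector, where the error is essentially an average of independent random
vectors.
For the matrix as a whole, accuracy $\delta$ suffices.
This leaves a factor $1/\mu^2$ to spare in the sample size, and on $n$
nodes we always have $1/\mu^2\geq n$.
A factor $n$ is just what it costs to treat the matrix as one more
vector, with its Euclidean (Frobenius) norm.
No random matrix theory is then required.

\noindent\textbf{Related work.}
Blind centrality estimation was studied for low-pass filters
in~\cite{rs-rank,hw-est}, and for general filters in~\cite{rs}.
The model, the algorithm and the theorem below come from~\cite{rs}, as
does the observation that a perturbation shorter than $\mu$ preserves
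positivity.
The proof there, which is the only one we know of, combines a variant of
the Davis--Kahan theorem~\cite[Theorem~2]{yws} with a covariance
estimate~\cite[Corollary~5.52]{vershynin}.
The latter is derived from the noncommutative Bernstein inequality, and
hence from trace inequalities for the matrix exponential.
The sign test was later used to detect low-pass
signals~\cite{hw-pf,zhw}; the finite-sample analysis in~\cite{zhw} again
goes through the Davis--Kahan theorem.

Our individual tools are classical.
Bounding an eigenvector's error by a residual is the elementary
one-vector case of~\cite{dk}; see also~\cite{parlett}.
Closest to our use of it is Loukas~\cite{loukas}, who controls sample
eigenvectors through the second moment of the same residual, subject to a
condition on the sample eigenvalues.
Treating a covariance operator as a vector under the Hilbert--Schmidt
norm is standard in kernel PCA~\cite{zb}.
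Proposition~\ref{prop:average} is a weak form of the vector Bernstein
inequality~\cite{ps}, and its proof adapts the method of
Pinelis~\cite{pinelis}, with a smoothed norm in place of his hyperbolic
cosine.
What we add is the use of $n\mu^2\leq1$, which lets these tools reach the
full sampling guarantee.

\noindent\textbf{Contributions.}
We 1)~reduce correct selection to one inequality that separates the two
levels of accuracy, 2)~verify that inequality from first principles,
which proves the theorem of~\cite{rs} with an explicit constant, and
3)~show by example that its dependence on the signal radius and on the
confidence level cannot be improved.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs and eigenvector centrality}

Let $\bA$ be the adjacency matrix of an undirected graph on $n\geq2$
nodes.
The \emph{eigenvector centrality} $\bu$ is a unit eigenvector for the
largest eigenvalue of $\bA$.
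We assume that its entries are positive, as the Perron--Frobenius theorem
allows for every connected graph.
(If an entry vanishes, the requirement of~\cite{rs} is infinite and there
is nothing to prove.)
Since $\sum_i u_i^2=1$,
\begin{equation}\label{eq:mu}
  \mu:=\min_i u_i \quad\text{satisfies}\quad n\mu^2\leq1 .
\end{equation}

Write $\CONE$ for the cone of vectors whose entries are all nonnegative
or all nonpositive.
For a unit vector $\bv$ with positive and negative parts $\bv^+$ and
$\bv^-$, the cosine of the angle between $\bv$ and its projection onto
$\CONE$ is
\begin{equation*}
  s(\bv)=\max\{\|\bv^+\|_2,\|\bv^-\|_2\}.
\end{equation*}
Thus $s(\bv)\leq1$, with equality exactly when $\bv\in\CONE$.

\subsection{Graph signals and graph filters}

A \emph{graph signal} is a vector in $\R^n$ indexed by the nodes, and a
\emph{graph filter} is a matrix $\cH(\bA)$, where $\cH$ is any real
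polynomial.
The data are $m$ independent copies $\by_1,\ldots,\by_m$ of
\begin{equation}\label{eq:model}
  \by=\cH(\bA)\bw,\qquad \Ex\bw=\bm{0},\quad \Ex\,\bw\bw^\top=\bI .
\end{equation}

\subsection{Blind network inference}

The covariance $\Cy=\Ex\,\by\by^\top=\cH(\bA)^2$ is a polynomial in
$\bA$, so $\bu$ is one of its eigenvectors.
List its eigenvalues as $\lambda_1\geq\dots\geq\lambda_n\geq0$, and
define the index $j$ and the \emph{eigengap} $\delta$ by
\begin{equation*}
  \Cy\bu=\lambda_j\bu,\qquad
  \delta=\min_{k\neq j}|\lambda_k-\lambda_j| .
\end{equation*}
We assume $\delta>0$, for the same reason as above.
Note that $\delta\leq\lambda_1=\|\Cy\|_2$.

With $\ybar$ the sample mean, the sample covariance is
\begin{equation}\label{eq:sample}
  \Cym=\frac1m\sum_{\ell=1}^m\by_\ell\by_\ell^\top-\ybar\ybar^\top .
\end{equation}
Let $\lhat_1\geq\dots\geq\lhat_n$ be its eigenvalues, let
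$\vhat_1,\ldots,\vhat_n$ be corresponding orthonormal eigenvectors, and
put $\Err=\Cym-\Cy$.
The one fact that we borrow from perturbation theory is Weyl's inequality
for symmetric matrices~\cite[Section~4.3]{hj}:
\begin{equation}\label{eq:weyl}
  |\lhat_k-\lambda_k|\leq\|\Err\|_2\quad\text{for every }k .
\end{equation}
The spectral norm $\|\cdot\|_2$ is at most the Frobenius norm
$\|\cdot\|_F$, and both equal the Euclidean norm on a single row or
column.

\section{Problem Statement and Algorithm}\label{sec:algs}

The natural estimate of $\bu$ is $\vhat_j$, but $j$ depends on the
unknown filter.
Algorithm~\ref{alg:selection}, due to~\cite{rs}, looks for it by scoring
each eigenvector according to its angle with $\CONE$.

\begin{algorithm}[t]
  \caption{Selection by sign pattern~\cite{rs}}\label{alg:selection}
  \begin{algorithmic}[1]
    \STATE {\bf INPUT:} Signals $\by_1,\ldots,\by_m$
    \STATE Diagonalize the matrix~\eqref{eq:sample} to obtain
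           $\vhat_1,\ldots,\vhat_n$
    \STATE Find an index $k$ that maximizes $s(\vhat_k)$
    \STATE {\bf OUTPUT:} $\vhat_k$
  \end{algorithmic}
\end{algorithm}

We say that the algorithm \emph{selects} $\vhat_j$ if $j$ is the only
maximizer, however the orthonormal eigenvectors are chosen.

\begin{problem}
For signals drawn from~\eqref{eq:model} and $\eta\in(0,1)$, find a sample
size beyond which Algorithm~\ref{alg:selection} selects $\vhat_j$ with
probability at least $1-\eta$.
\end{problem}

\section{Theoretical Results}\label{sec:theory}

Two short propositions prepare the theorem.
The first concerns averages in a Euclidean space of any finite dimension,
such as a space of matrices with the Frobenius norm.

\begin{prop}\label{prop:average}
Let $\bX_1,\ldots,\bX_m$ be independent copies of a random vector $\bX$
with $\|\bX\|\leq b$ almost surely and $\Ex\|\bX\|^2\leq\sigma^2$.
For $0<\epsilon\leq\sigma^2/b$,
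\begin{equation*}
  \Prob\Big(\Big\|\frac1m\sum_{\ell=1}^m\bX_\ell-\Ex\bX\Big\|
  \geq\epsilon\Big)
  \leq\exp\Big(1-\frac{m\epsilon^2}{6\sigma^2}\Big).
\end{equation*}
\end{prop}

\begin{IEEEproof}
Put $t=\epsilon/(3\sigma^2)$ and $\bz_\ell=t(\bX_\ell-\Ex\bX)$.
Then $\Ex\bz_\ell=\bm{0}$, $\|\bz_\ell\|\leq2tb\leq1$ and
$\Ex\|\bz_\ell\|^2\leq t^2\sigma^2$.
Let $g(\bx)=\sqrt{1+\|\bx\|^2}$, the length of the vector $(1,\bx)$.
For fixed $\bx$, the increment $D=g(\bx+\bz_\ell)-g(\bx)$ satisfies
$|D|\leq\|\bz_\ell\|$ by the triangle inequality, and
\begin{equation*}
  \Ex D\leq\sqrt{g(\bx)^2+t^2\sigma^2}-g(\bx)\leq t^2\sigma^2/2
\end{equation*}
by Jensen's inequality and $g\geq1$.
As $e^D\leq1+D+D^2$ for $|D|\leq1$, we get
$\Ex e^D\leq1+\frac32t^2\sigma^2\leq e^{t\epsilon/2}$.
Adding the independent $\bz_\ell$ one at a time, starting from
$g(\bm{0})=1$, gives
\begin{equation*}
  \Ex\,e^{g(\bz_1+\dots+\bz_m)}\leq e^{1+mt\epsilon/2}.
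\end{equation*}
On the event in the statement, $g(\bz_1+\dots+\bz_m)\geq mt\epsilon$.
Markov's inequality bounds its probability by $e^{1-mt\epsilon/2}$.
\end{IEEEproof}

The second proposition is deterministic.
Its point is that the norm of the full error matrix enters with the small
weight $\mu$.

\begin{prop}\label{prop:sign}
Algorithm~\ref{alg:selection} selects $\vhat_j$ whenever
\begin{equation}\label{eq:criterion}
  \|\Err\bu\|_2+\mu\|\Err\|_2<\mu\delta .
\end{equation}
\end{prop}

\begin{IEEEproof}
Expand $\bu=\sum_k c_k\vhat_k$, so that
\begin{equation*}
  \Err\bu=(\Cym-\lambda_j\bI)\bu
  =\sum_k(\lhat_k-\lambda_j)\,c_k\vhat_k .
\end{equation*}
For $k\neq j$, \eqref{eq:weyl} and~\eqref{eq:criterion} give
$|\lhat_k-\lambda_j|\geq\delta-\|\Err\|_2>0$.
By orthonormality,
\begin{equation*}
  \|\bu-c_j\vhat_j\|_2=\Big(\sum_{k\neq j}c_k^2\Big)^{1/2}
  \leq\frac{\|\Err\bu\|_2}{\delta-\|\Err\|_2}<\mu .
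\end{equation*}
Every entry of $\bu$ is at least $\mu$, so every entry of $c_j\vhat_j$ is
positive, and $s(\vhat_j)=1$.
Each other $\vhat_k$ is orthogonal to this positive vector, so it has
entries of both signs, and $s(\vhat_k)<1$.
\end{IEEEproof}

\subsection{Guarantees for centrality selection}

We can now prove~\cite[Theorem~1]{rs}, under the boundedness hypothesis
used there.

\begin{theorem}{\bf (Finite-sample selection)}\label{thm:selection}
Let the signals follow~\eqref{eq:model} with $\|\by\|_2\leq r$ almost
surely, and let $\eta\in(0,1)$.
If
\begin{equation}\label{eq:requirement}
  m\geq96\,r^2\|\Cy\|_2\,\log\Big(\frac{11}{\eta}\Big)\,
  \max_i\frac{1}{\delta^2u_i^2},
\end{equation}
then Algorithm~\ref{alg:selection} selects $\vhat_j$ with probability at
least $1-\eta$.
\end{theorem}

\begin{IEEEproof}
Let $\bB$ be either the column $\bu$ or the matrix $\mu\bI$.
By~\eqref{eq:mu}, \emph{both choices satisfy} $\|\bB\|_F\leq1$.
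From~\eqref{eq:sample} and $\|\ybar\|_2\leq r$,
\begin{equation}\label{eq:split}
\begin{split}
  \|\Err\bB\|_F\leq{}&
  \Big\|\frac1m\sum_{\ell=1}^m\by_\ell\by_\ell^\top\bB-\Cy\bB\Big\|_F\\
  &+\Big\|\frac1m\sum_{\ell=1}^m r\,\by_\ell^\top\bB\Big\|_F .
\end{split}
\end{equation}
Each term on the right is the deviation of an average from its mean, for
$\bX=\by\by^\top\bB$ and for $\bX=r\,\by^\top\bB$, respectively.
In both cases $\|\bX\|_F\leq r\|\bB^\top\by\|_2\leq r^2$, and
\begin{equation*}
  \Ex\|\bX\|_F^2\leq r^2\tr(\bB^\top\Cy\bB)\leq r^2\lambda_1 .
\end{equation*}
Apply Proposition~\ref{prop:average} with $b=r^2$,
$\sigma^2=r^2\lambda_1$ and $\epsilon=\mu\delta/4\leq\lambda_1$.
By~\eqref{eq:requirement}, each term reaches $\epsilon$ with probability
at most $e\eta/11<\eta/4$.
There are two terms for each of two choices of $\bB$, so with probability
at least $1-\eta$,
\begin{equation*}
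  \|\Err\bu\|_2+\mu\|\Err\|_F<4\epsilon=\mu\delta .
\end{equation*}
This implies~\eqref{eq:criterion}, and Proposition~\ref{prop:sign}
finishes the proof.
\end{IEEEproof}

In~\cite{rs} the requirement reads
$m\in\Omega(\max_i1/(\delta^2u_i^2))$, with $r$, $\|\Cy\|_2$ and $\eta$
absorbed into the constant.
Nothing has been lost inside that constant.
The covariance estimate invoked there~\cite[Corollary~5.52]{vershynin}
reaches spectral-norm accuracy of order $\mu\delta$ with a sample of
order
\begin{equation*}
  \frac{r^2\|\Cy\|_2\log(n/\eta)}{\delta^2\mu^2},
\end{equation*}
and~\eqref{eq:requirement} is this quantity with $n$ removed from the
logarithm.
The proof above also accounts for the subtraction of the sample mean
in~\eqref{eq:sample}.

\begin{remark}\label{rem:moments}
Proposition~\ref{prop:average} serves only to make the dependence on
$\eta$ logarithmic.
At a fixed confidence level it can be dropped.
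Because variances add, the first term on the right of~\eqref{eq:split}
has expectation at most $\sigma/\sqrt m$.
For the sample mean, Cauchy--Schwarz and $\tr\Cy\leq r^2$ give
$\Ex\|\ybar\ybar^\top\bB\|_F\leq\sqrt{\lambda_1\tr\Cy}/m\leq\sigma/m$.
Hence $\Ex\|\Err\bB\|_F\leq2\sigma/\sqrt m$, and by Markov's inequality
\eqref{eq:criterion} fails with probability at most
\begin{equation*}
  \frac{4\sigma}{\mu\delta\sqrt m}.
\end{equation*}

This argument also covers unbounded signals.
Suppose that $\Ex\langle\bw,\bx\rangle^4\leq\kappa\|\bx\|_2^4$ for all
$\bx$, as holds for subgaussian noise, with $\kappa=3$ in the Gaussian
case.
Then $\kappa\geq1$, and Cauchy--Schwarz applied to each entry gives
$\Ex\|\by\by^\top\bB\|_F^2\leq\kappa\tr(\Cy)\tr(\bB^\top\Cy\bB)$.
So the same failure bound holds with $\sigma^2=\kappa\lambda_1\tr\Cy$.
Sharper tail estimates for special distributions remain usable too,
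since $\|\Err\|_2<\mu\delta/2$ implies~\eqref{eq:criterion}.
\end{remark}

\section{An Example: Effect of the Signal Radius}\label{sec:example}

We check that the factor $r^2\log(1/\eta)$ is unavoidable.
Fix any graph and filter with $\mu,\delta>0$, and let
$\bv_1,\ldots,\bv_n$ be orthonormal eigenvectors of $\bA$.
For $0<p\leq1/2$, drive the filter with the intermittent white noise
\begin{equation*}
  \bw=\frac{\xi}{\sqrt p}\sum_{k=1}^n\zeta_k\bv_k ,
\end{equation*}
where $\xi$ is Bernoulli with mean $p$, the $\zeta_k$ are uniform signs,
and all are independent.
Then $\|\by\|_2\leq r$ with $r^2=\tr(\Cy)/p$, while $\Cy$, $\delta$ and
$\mu$ do not depend on $p$.

With probability $(1-p)^m\geq e^{-2pm}$, every signal is zero.
In that case $\Cym=\bm{0}$, the coordinate vectors form an admissible
eigenbasis, and all $n$ scores tie.
Selection with probability $1-\eta$ therefore requires
\begin{equation*}
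  m\geq\frac{r^2}{2\tr\Cy}\log\frac1\eta .
\end{equation*}
For a fixed graph and filter, this matches~\eqref{eq:requirement} up to a
constant factor whenever $\eta\leq1/2$.

The covariance estimate is restated in~\cite[Proposition~1]{rs} with the
first power of $r$ under the square root, which would suggest a sampling
requirement linear in $r$.
Letting $p\to0$ above shows that no such requirement is valid.
If that factor $r$ is read as the scale-free quantity $r^2/\|\Cy\|_2$,
the restated estimate leads to exactly the order
of~\eqref{eq:requirement}.

\section{Discussion}\label{sec:discussion}

We have derived the finite-sample guarantee for blind centrality
selection from Weyl's inequality, an orthonormal expansion, and the
inequalities of Jensen and Markov.
The covariance error only has to be tested against $\bu$ and against
$\mu\bI$.
Both have Frobenius norm at most one, so a single variance computation
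serves for the two, and spectral-norm concentration is never needed.

Like the original condition, \eqref{eq:criterion} is only sufficient,
since the algorithm can succeed while $\vhat_j$ lies outside $\CONE$.
It also controls each entry of the eigenvector error by the Euclidean
norm of the whole error.
An entrywise analysis of comparable simplicity might lower the sampling
requirement for well-spread noise, and would be a natural next step.

\end{document}
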